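# A Short Proof of the Validity of the Modified Pairs Bootstrap for Lasso Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camponovo (2015) showed that a modified pairs bootstrap is consistent for the distribution of the Lasso estimator in regressions with random covariates and heteroscedastic errors. We give a short, self-contained proof of this theorem in its almost sure form. The rescaled Lasso error, its bootstrap version and their common limit are values of one continuous function of four finite-dimensional arguments. Three arguments converge to constants and the fourth is a sum of independent vectors, so the theorem follows by continuous mapping. The proof needs no convergence of random functions, no argmin theorem for processes, and no earlier result on the bootstrap or the Lasso. We also give a short proof of the companion theorem for the adaptive Lasso.

AMS (2000) Subject Classification: Primary: 62J07; Secondary: 62G09, 62E20.
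Keywords: Lasso Estimators, Pairs Bootstrap, Continuous Mapping Theorem.

## 1 Introduction

### 1.1 Background and Results

Let the observations $z_t=(y_t,x_t')'$ follow the regression equation

$$y_t=x_t'\beta+\epsilon_t,\qquad t=1,\dots,n. \tag{1}$$

The dimension $p$ of $\beta$ is fixed, the covariates are random, and the errors may depend on them. For a penalty level $\lambda_n>0$, the Lasso estimator of Tibshirani (1996) is

$$\hat\beta_n^L=\arg\min_u\ \sum_{t=1}^n(y_t-u'x_t)^2+\lambda_n\sum_{i=1}^p|u_i|. \tag{2}$$

When $\lambda_n/\sqrt n\to\lambda_0$, the limit law of $T_n^L=\sqrt n(\hat\beta_n^L-\beta)$ is that of $T^L=\arg\min_uR^L(u)$, where

$$R^L(u)=-2u'W+u'Cu+\lambda_0\sum_{i=1}^p\big[u_i\,\mathrm{sgn}(\beta_i)\mathbb I(\beta_i\ne0)+|u_i|\mathbb I(\beta_i=0)\big]. \tag{3}$$

Here $C=E[x_tx_t']$, $\Omega=E[\epsilon_t^2x_tx_t']$ and $W\sim N(0,\Omega)$.

Camponovo (2015) estimates this law as follows. Let $\hat\beta_n$ be the least squares estimator, and choose thresholds $a_n>0$ with

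$$a_n+(n^{-1/2}\log n)\,a_n^{-1}\to0. \tag{4}$$

Draw $z_1^*,\dots,z_n^*$ with replacement from the data and compute

$$\tilde\beta_n^{L*}=\arg\min_u\ \sum_{t=1}^n(y_t^*-u'x_t^*)^2+\lambda_n\sum_{i=1}^p\big|u_i-\hat\beta_{n,i}\mathbb I(|\hat\beta_{n,i}|\le a_n)\big|. \tag{5}$$

His main result, Theorem 2.1, says that the conditional law of $\tilde T_n^{L*}=\sqrt n(\tilde\beta_n^{L*}-\hat\beta_n)$ converges weakly to the law of $T^L$. (Numbering and descriptions of his proofs refer to the manuscript of June 2014.)

We prove this theorem, with almost sure convergence, under the same moment and tuning conditions. The idea is to treat the positions of the kinks of the rescaled penalty as a parameter, and to allow this parameter to be infinite. The sample criterion, the bootstrap criterion and $R^L$ then belong to one finite-dimensional family, on which the minimizer is a continuous function $\Phi$. It remains only to find the limits of the arguments of $\Phi$.

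### 1.2 Contributions to the Literature

The established proofs follow Knight and Fu (2000): they show that a random criterion function converges in law, and then transfer this convergence to its minimizer. Chatterjee and Lahiri (2011), who introduced the thresholding device, proceed in this way for the residual bootstrap, as do Das and Lahiri (2019) for the perturbation bootstrap. Camponovo's proof delegates its three substantial steps to other papers. We remove each of these dependencies.

First, he obtains convergence of the minimizers from the epi-convergence theory of Geyer (1994). The argmin theorems for convex processes of Hjort and Pollard (1993) and Kato (2009) are lighter alternatives, but they too pass through the convergence of random functions. We replace this step by Lemma 2.1, a deterministic statement whose proof takes a few lines.

Second, he takes the behavior of the resampled score and Gram matrix from Theorem 3.1 of Freedman (1981), which rests on estimates in Mallows metrics. We use one Taylor expansion and one variance bound.

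Third, for the thresholds he refers to an argument of Chatterjee and Lahiri (2011), written for the Lasso estimator under a fixed design. We use the formula for $\hat\beta_n$ and the convergence of $\sum 1/(n\log^2n)$.

The ingredients have precedents. The rescaled criterion is due to Knight and Fu (2000). Infinite local parameters appear in Pötscher and Leeb (2009). Closest to our formulation are Ewald and Schneider (2018), who write the criterion in terms of $\sqrt n\beta$ and send its coordinates to $\pm\infty$ in order to construct confidence sets. Quaini and Trojani (2022) study penalized estimators as images of an initial estimator under proximal maps, and a continuous local coefficient map for the Lasso is used for cross-validation in [4, Section S4.1]. The proof of Lemma 2.1 is the compactness argument behind the maximum theorem of Berge (1963). Treating the resampled terms as a triangular array along a fixed data sequence goes back to Singh (1981). Our contribution is to combine these ideas so that continuity in all four arguments, including at infinity, reduces the bootstrap theorem to textbook probability.

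### 1.3 Outline of the Paper

Section 2.1 constructs $\Phi$, and Section 2.2 proves the main theorem. Section 3, which is not needed for that proof, treats the adaptive Lasso. Section 4 concludes.

## 2 Pairs Bootstrap for the Lasso Estimator

We write $\Rightarrow$ for convergence in law, and $P^*,E^*$ for probability and expectation given the data. Where a minimizer is not unique, any measurable choice is allowed.

We use the strong law of large numbers, the central limit theorem, Lévy's continuity theorem, Slutsky's lemma, and the following two textbook facts; see Kallenberg (2002, Chapters 4 and 5).

* *Kolmogorov's criterion.* If $X_t$ are independent centered random vectors, $0<c_t\uparrow\infty$ and $\sum_tE\|X_t\|^2/c_t^2<\infty$, then $c_n^{-1}\sum_{t\le n}X_t\to0$ almost surely.
* *Continuous mapping.* If $\theta_n\Rightarrow\theta$ and the Borel map $\Phi$ is almost surely continuous at $\theta$, then $\Phi(\theta_n)\Rightarrow\Phi(\theta)$.

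### 2.1 The Lasso Map

We work under the following conditions.

**Assumption 2.1.** *The vectors $z_t$ are independent and identically distributed, $E\|z_t\|^4<\infty$, $C$ is positive definite, and $\beta$ minimizes $u\mapsto E[(y_t-x_t'u)^2]$.*

The first-order condition for $\beta$ gives $E[x_t\epsilon_t]=0$, and $\Omega$ is finite, though possibly singular. Hence

$$C_n=\frac1n\sum_{t=1}^nx_tx_t'\to C\ \text{ almost surely},\qquad W_n=\frac1{\sqrt n}\sum_{t=1}^nx_t\epsilon_t\Rightarrow W. \tag{6}$$

Camponovo lists the second limit among his assumptions. His manuscript words the sampling condition for $x_t$ alone, but his proof uses Freedman's model of independent, identically distributed pairs. The literal wording would not suffice. For $x_t=1$, $\lambda_0=0$ and $y_t=\eta_t+\eta_{t-1}$ with independent standard normal $\eta_t$, the sampling limit has variance $4$ and the bootstrap limit has variance $2$.

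For $v\in\mathbb R$ and $b$ in the compact interval $[-\infty,\infty]$, define

$$h(v,b)=|v+b|-|b|\quad\text{for finite }b,\qquad h(v,\pm\infty)=\pm v.$$

The function $h$ is convex in $v$ and satisfies $|h(v,b)|\le|v|$. It is jointly continuous, also at $b=\pm\infty$, because $h(v,b)=v\,\mathrm{sgn}(b)$ whenever $|b|>|v|$.

Let $\theta=(M,w,\ell,b)$ consist of a symmetric $p\times p$ matrix $M$, a vector $w\in\mathbb R^p$, a number $\ell\ge0$ and a point $b\in[-\infty,\infty]^p$. Put

$$R(v;\theta)=-2v'w+v'Mv+\ell\sum_{i=1}^ph(v_i,b_i),\qquad v\in\mathbb R^p.$$

This function is jointly continuous in $(v,\theta)$.

**Lemma 2.1.** *If $M$ is positive definite, then $R(\cdot\,;\theta)$ has a unique minimizer $\Phi(\theta)$. The map $\Phi$ is continuous on the open set of such $\theta$.*

*Proof.* Let $\mu>0$ be the smallest eigenvalue of $M$. Then

$$R(v;\theta)\ge\|v\|\big(\mu\|v\|-2\|w\|-\ell\sqrt p\big),$$

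so $R(v;\theta)>0=R(0;\theta)$ whenever $\|v\|>r(\theta)=(2\|w\|+\ell\sqrt p)/\mu$. Being continuous and strictly convex, $R(\cdot\,;\theta)$ therefore has exactly one minimizer, and $\|\Phi(\theta)\|\le r(\theta)$.

Let $\theta_k\to\theta$. Since $r(\theta_k)\to r(\theta)$, the sequence $\Phi(\theta_k)$ is bounded. If a subsequence converges to $\bar v$, passing to the limit in $R(\Phi(\theta_k);\theta_k)\le R(v;\theta_k)$ gives $R(\bar v;\theta)\le R(v;\theta)$ for every $v$. Thus $\bar v=\Phi(\theta)$, and so $\Phi(\theta_k)\to\Phi(\theta)$. $\square$

Set $\Phi(\theta)=0$ when $M$ is not positive definite. Let $b_i^\infty$ equal $+\infty$, $0$ or $-\infty$ according as $\beta_i$ is positive, zero or negative. Comparing with (3), we have

$$T^L=\Phi(C,W,\lambda_0,b^\infty). \tag{7}$$

The sampling limit, which is Lemma 2.1 of Camponovo (2015), follows at once.

**Lemma 2.2.** *Under Assumption 2.1, if $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$, then $T_n^L\Rightarrow T^L$.*

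*Proof.* The substitution $u=\beta+v/\sqrt n$ turns the criterion in (2) into $R(v;\theta_n)$ plus a term free of $v$, where $\theta_n=(C_n,W_n,\lambda_n/\sqrt n,\sqrt n\beta)$. By (6), $T_n^L=\Phi(\theta_n)$ with probability tending to one, and $\theta_n\Rightarrow(C,W,\lambda_0,b^\infty)$. Continuous mapping and (7) give the claim. $\square$

### 2.2 The Modified Pairs Bootstrap

The same argument applies to the bootstrap statistic.

**Theorem 2.1.** *Suppose that Assumption 2.1 and (4) hold, and that $\lambda_n/\sqrt n\to\lambda_0\in[0,\infty)$. Then, for almost every data sequence, the conditional law of $\tilde T_n^{L*}=\sqrt n(\tilde\beta_n^{L*}-\hat\beta_n)$ converges weakly to the law of $T^L$.*

*Proof.* Define

$$C_n^*=\frac1n\sum_{t=1}^nx_t^*x_t^{*\prime},\qquad W_n^*=\frac1{\sqrt n}\sum_{t=1}^nx_t^*(y_t^*-x_t^{*\prime}\hat\beta_n),\qquad b_{n,i}=\sqrt n\,\hat\beta_{n,i}\,\mathbb I(|\hat\beta_{n,i}|>a_n).$$

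At $u=\hat\beta_n+v/\sqrt n$, the criterion in (5) equals

$$\sum_{t=1}^n(y_t^*-x_t^{*\prime}\hat\beta_n)^2-2v'W_n^*+v'C_n^*v+\frac{\lambda_n}{\sqrt n}\sum_{i=1}^p|v_i+b_{n,i}|.$$

Hence, whenever $C_n^*$ is positive definite,

$$\tilde T_n^{L*}=\Phi\big(C_n^*,W_n^*,\lambda_n/\sqrt n,b_n\big). \tag{8}$$

Almost every data sequence has the following two properties.

(i) Every sample moment of $z_t$ of order at most four converges to its population value.

(ii) $W_n=o(\log n)$.

Property (i) is the strong law. Property (ii) is Kolmogorov's criterion with $X_t=x_t\epsilon_t$ and $c_t=\sqrt t\log(t+1)$. Fix such a sequence, so that only the resampling is random. For large $n$,

$$\hat\beta_n-\beta=n^{-1/2}C_n^{-1}W_n=o(n^{-1/2}\log n). \tag{9}$$

We now find the limits of the arguments in (8).

*The thresholded estimator.* By (4) and (9), $\hat\beta_n-\beta=o(a_n)$ and $a_n\to0$. Thus, for large $n$, $|\hat\beta_{n,i}|>a_n$ holds exactly when $\beta_i\ne0$. It follows that $b_n\to b^\infty$.

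*The Gram matrix.* We have $E^*C_n^*=C_n\to C$, and each entry of $C_n^*$ has conditional variance at most $n^{-2}\sum_t\|x_t\|^4\to0$. So $C_n^*\to C$ in $P^*$-probability. In particular, (8) holds with $P^*$-probability tending to one.

*The score.* The vector $\sqrt n\,W_n^*$ is the sum of $n$ independent uniform draws from the list $\xi_{n,t}=x_t(y_t-x_t'\hat\beta_n)$, $t\le n$. By the normal equations, this list has mean zero. Its covariance matrix $\Omega_n=n^{-1}\sum_t\xi_{n,t}\xi_{n,t}'$ is a quadratic polynomial in $\hat\beta_n$ with fourth-order sample moments as coefficients. Hence $\Omega_n\to\Omega$, by (i) and (9). Moreover, the convergence of $n^{-1}\sum_t\|z_t\|^4$ forces $\|z_n\|^4=o(n)$, so

$$m_n=n^{-1/2}\max_{t\le n}\|\xi_{n,t}\|\le(1+\|\hat\beta_n\|)\,n^{-1/2}\max_{t\le n}\|z_t\|^2\to0.$$

For $s\in\mathbb R^p$, the bound $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3$ now gives

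$$E^*e^{\mathrm is'W_n^*}=\Big(\frac1n\sum_{t=1}^ne^{\mathrm is'\xi_{n,t}/\sqrt n}\Big)^n=\Big(1-\frac{s'\Omega_ns}{2n}+\frac{\rho_n}{n}\Big)^n,\qquad|\rho_n|\le m_n\|s\|\,s'\Omega_ns\to0.$$

The limit is $e^{-s'\Omega s/2}$, so $W_n^*\Rightarrow W$ under $P^*$.

By Slutsky's lemma, the argument of $\Phi$ in (8) converges in law under $P^*$ to $(C,W,\lambda_0,b^\infty)$. Lemma 2.1, continuous mapping and (7) yield $\tilde T_n^{L*}\Rightarrow T^L$ under $P^*$. $\square$

Together with Lemma 2.2, this shows that the Prokhorov distance between the bootstrap law of $\tilde T_n^{L*}$ and the sampling law of $T_n^L$ tends to zero almost surely.

**Remark 1.** The proof fixes the data before it takes any limit involving the tuning parameters. It therefore applies unchanged when $\lambda_n$ and $a_n$ are computed from the original sample, provided that (4) holds and $\lambda_n/\sqrt n$ tends to a constant $\lambda_0$, both almost surely.

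**Remark 2.** Let $\hat\beta_n^{L*}$ be the naive bootstrap estimator, obtained by applying (2) to the resampled pairs. When $C_n^*$ is positive definite, the substitution $u=\hat\beta_n^L+v/\sqrt n$ gives

$$\sqrt n(\hat\beta_n^{L*}-\hat\beta_n^L)=\Phi\big(C_n^*,\ W_n^*+C_n^*\sqrt n(\hat\beta_n-\hat\beta_n^L),\ \lambda_n/\sqrt n,\ \sqrt n\hat\beta_n^L\big).$$

The two defects of the naive bootstrap identified by Camponovo (2015) are visible in the second and fourth arguments. Recentering at $\hat\beta_n$ repairs the second, and the shifted penalty in (5) repairs the fourth.

## 3 Pairs Bootstrap for the Adaptive Lasso Estimator

The adaptive Lasso of Zou (2006), and the bootstrap version proposed by Camponovo (2015), are

$$\hat\beta_n^{AL}=\arg\min_u\ \sum_{t=1}^n(y_t-u'x_t)^2+\lambda_n\sum_{i=1}^p\frac{|u_i|}{|\hat\beta_{n,i}|},$$

$$\tilde\beta_n^{AL*}=\arg\min_u\ \sum_{t=1}^n(y_t^*-u'x_t^*)^2+\lambda_n\sum_{i=1}^p\frac{|u_i-\hat\beta_{n,i}\mathbb I(\hat\beta_{n,i}^{AL}=0)|}{|\hat\beta_{n,i}^*|}.$$

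Here $\hat\beta_n^*$ is the least squares estimator in the bootstrap sample, and we use the conventions $1/0=\infty$ and $\infty\cdot0=0$.

Let $A=\{i:\beta_i\ne0\}$, $\hat A_n=\{i:\hat\beta_{n,i}^{AL}\ne0\}$ and $V_A=C_{AA}^{-1}\Omega_{AA}C_{AA}^{-1}$, where subscripts select coordinates and blocks. The matrix $V_A$ is the asymptotic covariance of least squares on the covariates in $A$ alone, and is the covariance obtained in Camponovo's proof. The following lemma serves for both the sample and the bootstrap.

**Lemma 3.1.** *Let $M_n$ be symmetric, let $(M_n,w_n)\Rightarrow(C,W)$ with $C$ positive definite, and let $U_n$ minimize*

$$-2v'w_n+v'M_nv+\sum_{i=1}^p\ell_{n,i}|v_i+d_{n,i}|,$$

*where $\ell_{n,i}\in[0,\infty]$ and $d_{n,i}\in\mathbb R$ are random. For $i\in A$, suppose that $\ell_{n,i}\to0$ in probability. For $i\notin A$, suppose that $\ell_{n,i}\to\infty$ in probability and that $d_{n,i}=0$ for large $n$. Then $P(U_{n,A^c}=0)\to1$ and $U_{n,A}\Rightarrow N(0,V_A)$.*

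*Proof.* Let $2\mu$ be the smallest eigenvalue of $C$. With probability tending to one, all eigenvalues of $M_n$ exceed $\mu$ and $\ell_{n,i}\le1$ for $i\in A$. On this event, compare $U_n$ with $v=0$ and discard the nonnegative penalties outside $A$. For large $n$ this gives

$$\mu\|U_n\|^2\le(2\|w_n\|+\sqrt p)\|U_n\|.$$

Hence $U_n$ and $g_n=2(M_nU_n-w_n)$ are bounded in probability.

Optimality in coordinate $i$ gives $|g_{n,i}|\le\ell_{n,i}$, with equality if $U_{n,i}+d_{n,i}\ne0$. For $i\notin A$ the probability of equality tends to zero, which proves the first claim. For $i\in A$ the inequality gives $g_{n,i}\to0$ in probability. Therefore $(M_n)_{AA}U_{n,A}=w_{n,A}+o_P(1)$, and $U_{n,A}\Rightarrow C_{AA}^{-1}W_A\sim N(0,V_A)$. $\square$

The next theorem contains Lemma 3.1 and Theorem 3.1 of Camponovo (2015).

**Theorem 3.1.** *Suppose that Assumption 2.1 holds, $\lambda_n\to\infty$ and $\lambda_n/\sqrt n\to0$. Then:*

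*(a) Oracle Properties: $P(\hat A_n=A)\to1$ and $\sqrt n(\hat\beta_{n,A}^{AL}-\beta_A)\Rightarrow N(0,V_A)$.*

*(b) Zero Coefficients: $P^*(\tilde\beta_{n,A^c}^{AL*}=\hat\beta_{n,A^c})\to1$ in probability.*

*(c) Nonzero Coefficients: The Prokhorov distance between $N(0,V_A)$ and the conditional law of $\sqrt n(\tilde\beta_{n,A}^{AL*}-\hat\beta_{n,A})$ tends to zero in probability.*

*Proof.* The vector $\sqrt n(\hat\beta_n^{AL}-\beta)$ minimizes the criterion of Lemma 3.1 with

$$(M_n,w_n)=(C_n,W_n),\qquad \ell_{n,i}=\lambda_n/|\sqrt n\hat\beta_{n,i}|,\qquad d_n=\sqrt n\beta.$$

Since $\sqrt n(\hat\beta_n-\beta)=O_P(1)$, the hypotheses of the lemma hold. This proves (a), because consistency on $A$ implies $P(A\subseteq\hat A_n)\to1$.

For (b) and (c), it suffices to show that every subsequence has a further subsequence along which the convergence is almost sure. The variables $\mathbb I(\hat A_n\ne A)$ and $\sqrt n\hat\beta_{n,A^c}/\lambda_n$ tend to zero in probability, so we may pass to a subsequence along which they do so almost surely. Fix a data sequence for which this happens and for which (i) and (ii) in the proof of Theorem 2.1 hold.

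That proof showed, without using $\lambda_n$ or $a_n$, that $\hat\beta_n\to\beta$ and that $(C_n^*,W_n^*)\Rightarrow(C,W)$ under $P^*$. Since $C_n^*\sqrt n(\hat\beta_n^*-\hat\beta_n)=W_n^*$, we also have $\sqrt n(\hat\beta_n^*-\hat\beta_n)=O_{P^*}(1)$.

The vector $\sqrt n(\tilde\beta_n^{AL*}-\hat\beta_n)$ minimizes the criterion of Lemma 3.1 with

$$(M_n,w_n)=(C_n^*,W_n^*),\qquad\ell_{n,i}=\lambda_n/|\sqrt n\hat\beta_{n,i}^*|,\qquad d_{n,i}=\sqrt n\hat\beta_{n,i}\mathbb I(i\in\hat A_n).$$

For $i\in A$, we have $\hat\beta_{n,i}^*\to\beta_i\ne0$ and hence $\ell_{n,i}\to0$, in $P^*$-probability. For $i\notin A$, we have $d_{n,i}=0$ eventually, and

$$1/\ell_{n,i}\le\big(|\sqrt n\hat\beta_{n,i}|+O_{P^*}(1)\big)/\lambda_n\to0$$

in $P^*$-probability. Lemma 3.1, applied under $P^*$ along the subsequence, completes the proof. $\square$

**Remark 3.** In contrast to Theorem 2.1, part (b) cannot be strengthened to almost sure convergence. Take $p=1$, $x_t=1$, independent standard normal $y_t$, and $\lambda_n=(\log\log n)^{1/4}$. By the law of the iterated logarithm, almost surely $|\sqrt n\hat\beta_n|\ge(\log\log n)^{1/2}$ for infinitely many $n$. Along these $n$, $\ell_{n,1}\to0$ in $P^*$-probability. The optimality condition gives $|\sqrt n(\tilde\beta_n^{AL*}-\hat\beta_n)-W_n^*|\le\ell_{n,1}/2$. So along these $n$ the conditional law of $\sqrt n(\tilde\beta_n^{AL*}-\hat\beta_n)$ tends to $N(0,1)$, although $\beta=0$.

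## 4 Concluding Remarks

The consistency of the modified pairs bootstrap for the Lasso comes down to the exact identities (7) and (8) and the continuity of $\Phi$. The resampling scheme enters only through the limit of the Gram matrix and the score. The argument uses the fixed dimension and the positive definiteness of $C$, and it gives no rate of convergence. Growing dimension and higher-order accuracy would require quantitative estimates in place of Lemma 2.1.
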